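# Policy Gradient through a Tree: Failure of SoftTreeMax and a Policy That Provably Gains from Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree policy looks $d$ steps ahead in a model and scores the leaves with a learned function. Dalal et al. (2025) introduced one such policy, SoftTreeMax, proved that its gradient variance decays with $d$, and conjectured that policy gradient with it converges globally. We disprove the conjecture at every depth. The same example defeats every symmetric differentiable planner trained on the return alone, under any step sizes, momentum or Adam. We then introduce SoftPlanMax, a softmax over $d$-step plans whose prior is uniform on the set of achievable outcomes. With a KL penalty, projected REINFORCE finds a near-optimal policy from any initialization. Under the usual coverage condition its sample complexity is polynomial, has no explicit dependence on the numbers of states and actions, and decreases exponentially with $d$. Depth also replaces coverage. From a single start state, in tabular MDPs with $S$ states and horizon $H$, the worst-case cost of constant relative accuracy is $S^{\Theta(H/d)}$ episodes. SoftTreeMax can need $2^{H-d}$.

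## 1 Introduction

Policy gradient (PG) is well understood for the tabular softmax policy. If every state can be a start state, it converges to a global optimum (Agarwal et al., 2021; Mei et al., 2020), although this can take exponential time (Li et al., 2023). From a single start state, it may wait exponentially long to see any reward.

A natural remedy is to put a planner inside the policy and differentiate through it (Tamar et al., 2016; Farquhar et al., 2018; Amos et al., 2018). SoftTreeMax (Dalal et al., 2025) is a simple policy of this kind. It expands a tree of depth $d$ with a fixed behavior policy, adds learned scores at the leaves, and applies a softmax at the root. Its authors proved that the gradient variance decays exponentially in $d$. They conjectured that the global convergence theory of softmax carries over, and asked whether the best variance decay also gives good regret.

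Two questions lie behind theirs. (i) Does PG through a tree find an optimal policy? (ii) Does a deeper tree provably make learning faster? For SoftTreeMax the first answer is no, however small the variance. For a different tree policy with the same parameters, both answers are yes.

Our contributions are as follows.

1. We **disprove the convergence conjecture at every depth**, in an MDP where the policy class is rich enough and the gradient never vanishes. The failure extends to all symmetric planners (Theorem 4.1).
2. We show that **variance decay does not control regret**. One 23-state MDP has any prescribed decay rate, and its suboptimality is bounded below uniformly in depth and time (Theorem 4.3).
3. We **introduce SoftPlanMax and prove global convergence with polynomial sample complexity**, allowing function approximation and an inexact model (Theorem 4.6).
4. We prove that **depth divides the exponent of the exploration cost**, with a matching lower bound for methods that learn only from reward (Theorems 4.8 and 4.9).

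## 2 Preliminaries

Let $(\mathcal S,\mathcal A,P,r,\gamma,\nu)$ be a finite MDP with $S$ states, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\nu$. Write $V^\pi(\nu)=\nu^\top V^\pi$, and let $\pi^\star$ be an optimal stationary policy with value $V^\star$. For a depth $d\ge1$, set
$$H=\frac1{1-\gamma},\qquad \Gamma=\gamma^d,\qquad G=\frac1{1-\Gamma}\le 1+\frac Hd .$$
We write $\operatorname{osc}F=\sup F-\inf F$. The norm $\|\cdot\|$ is Euclidean, and $\tilde O$ hides logarithmic factors.

The learner collects episodes from $\nu$ and may expand a depth-$d$ tree of a forward model at the states it visits. Quantities determined by that tree are computed exactly. We count gradient steps and episodes.

### 2.1 Policy Gradient with SoftTreeMax

Given leaf scores $\theta\in\mathbb R^S$, a trajectory from $(s,a)$ that then follows a behavior policy $\pi_b$ has logit
$$\ell_{s,a}=\gamma^{-d}\sum_{t<d}\gamma^tr_t+\theta(s_d).$$
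For an inverse temperature $\beta>0$, the two variants of SoftTreeMax are
$$\pi^{\rm C}_\theta(a|s)\propto\exp\big(\beta\,\mathbb E^{\pi_b}\ell_{s,a}\big),\qquad \pi^{\rm E}_\theta(a|s)\propto\mathbb E^{\pi_b}\exp\big(\beta\ell_{s,a}\big).$$
PG ascends $V^{\pi_\theta}(\nu)$. For $\pi^{\rm C}$, Dalal et al. (2025, Theorem 4.4) bound the gradient variance by a multiple of $|\lambda_2(P^{\pi_b})|^{2(d-1)}$, where $\lambda_2$ is the second largest eigenvalue in modulus. Their conjecture is that SoftTreeMax has the properties that give global convergence for softmax (Mei et al., 2020, Lemmas 8–9).

## 3 SoftPlanMax: Exponent of Plans

SoftPlanMax scores whole plans, samples one, and executes it.

**Plans and outcomes.** A *plan* $\sigma$ is a $d$-step policy, possibly randomized and history dependent. Started at $s$, it has expected discounted reward $r_\sigma(s)\in[0,(1-\Gamma)H]$ and leaf distribution $P_\sigma(\cdot|s)$. Let $\hat r_\sigma,\hat P_\sigma$ be the same quantities in the forward model $(\hat P,\hat r)$, where $\hat r\in[0,1]$.

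Leaves are scored by $f_\theta=\langle\theta,\phi\rangle$, where $\phi:\mathcal S\to\mathbb R^k$ satisfies $\|\phi(s)\|\le1$. The parameter lies in the ball $\Theta=\{\|\theta\|\le R\}$, with $R\ge H$. The *tabular* case has one-hot features, $k=S$ and $R=H\sqrt S$. The *outcome* of a plan is
$$y_s(\sigma)=(y_0,z)=\big(\hat r_\sigma(s),\ \Gamma\hat P_\sigma\phi(s)\big)\in\mathbb R^{k+1}.$$
The outcomes at $s$ form a polytope $K_s$, the convex hull of the outcomes of deterministic plans. For each $y\in K_s$ fix, measurably, one plan with outcome $y$. For example, triangulate $K_s$ and mix the vertex plans.

**The policy.** Let $u_s$ be the uniform distribution on $K_s$ within its affine hull. With logit $\ell_\theta(y)=y_0+\langle\theta,z\rangle$, define
$$\pi_\theta(dy|s)=\frac{e^{\beta\ell_\theta(y)}\,u_s(dy)}{Z_\theta(s)},\tag{1}$$
where $Z_\theta(s)$ is the normalizer. The agent draws $y$, executes its plan for $d$ steps, and plans again. Let $P_\theta$ be the true transition matrix between planning times, and let $\rho_\theta^\top=\sum_{j\ge0}\Gamma^j\nu^\top P_\theta^j$. This measure has mass $G$.

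**Choice of prior.** The prior $u_s$ takes the place of $\pi_b$. It makes (1) log-concave, and it ignores how many action sequences lead to the same outcome. Its role in exploration is shown in Lemma 4.7.

**Objective.** Let $\kappa_\theta(s)=\beta^{-1}\mathrm{KL}(\pi_\theta(\cdot|s)\,\|\,u_s)$, and let $x_j=s_{jd}$ be the root of the $j$-th plan $\sigma_j$. We maximize $J(\theta)=\nu^\top W_\theta$, where
$$W_\theta(s)=\mathbb E\Big[\sum_{j\ge0}\Gamma^j\big(r_{\sigma_j}(x_j)-\kappa_\theta(x_j)\big)\ \Big|\ x_0=s\Big]\le V^{\pi_\theta}(s).$$
Our guarantees are for the unregularized return.

**Training.** Draw independent $N,N'$, each equal to $j\ge0$ with probability $(1-\Gamma)\Gamma^j$. Run one episode through plan $N''=N+N'+1$. Let $y_j$ be the $j$-th outcome drawn, $z_j$ its feature part, and $\tilde r_j$ the reward collected during that plan, discounted from its start. The REINFORCE estimate is
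$$\hat g=G\beta\,\big(z_N-\mathbb E_{\pi_\theta(\cdot|x_N)}z\big)\Big(\tilde r_N+\Gamma G\big(\tilde r_{N''}-\kappa_\theta(x_{N''})\big)-\ell_\theta(y_N)\Big).\tag{2}$$
An episode has expected length $O(H+d)$. With $\bar g_n$ the average of $B$ independent estimates at $\theta_n$, the update is
$$\theta_{n+1}=\operatorname{Proj}_\Theta(\theta_n+\eta\bar g_n).\tag{3}$$

## 4 Theoretical Analysis

We first give the negative results, then prove convergence of SoftPlanMax, and finally remove the coverage assumption. Full proofs are in Appendix A.

### 4.1 Failure of SoftTreeMax

A *fork* is a state with two actions, each starting a deterministic, reward-free corridor of $d$ steps. The corridors are disjoint and end at states $x\ne x'$.

A tree policy with tabular scores is *symmetric* if at every fork it heads for $x$ with probability $g(\theta(x)-\theta(x'))$, for a differentiable $g$ with $g(u)+g(-u)=1$. This holds for any differentiable depth-$d$ planner that replans at every step, ignores labels, and is unchanged when a constant is added to $\theta$. Both variants of SoftTreeMax have $g(u)=1/(1+e^{-\beta u})$.

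An optimizer is *coordinatewise* if $\theta_0=0$ and $\theta_{n+1}(s)=U_n(g_0(s),\dots,g_n(s))$. Here $g_i$ is the exact gradient of the return at $\theta_i$, and $U_n$ is an odd function shared by all coordinates, which may depend on the run so far. This covers arbitrary step sizes, momentum, Adam, clipping, weight decay and projection onto a centered ball.

**Theorem 4.1 (Failure at every depth).** *For every $d\ge1$ and $\gamma\in(0,1)$ there is an MDP with $10d+1$ states and two actions with the following properties. Rewards depend only on the state, $\nu$ has full support, and every stationary policy induces an irreducible aperiodic chain. Moreover:*

*(a) For every symmetric tree policy, every coordinatewise optimizer and every $n$,*
$$V^\star(\nu)-V^{\pi_{\theta_n}}(\nu)\ge\frac{\gamma^d}{30}\,V^\star(\nu)>0 .$$

*(b) For both variants of SoftTreeMax, with any $\beta$ and $\pi_b$, we have $\sup_\theta V^{\pi_\theta}(\nu)=V^\star(\nu)$ and the gradient is nowhere zero. Yet gradient ascent from $0$, with positive step sizes of infinite sum, drives the probability of the unique optimal action at one state to zero.*

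*Proof outline.* Five forks compare six leaves. A mediocre leaf is compared with two bad leaves and one good leaf, so its score rises. The good leaf is also compared with two excellent leaves, so its score falls. The fork between these two leaves is therefore learned backwards. All five score differences have the same magnitude at all times, so the four correct forks always outweigh the incorrect one. ∎

SoftPlanMax with $d=1$ is symmetric, so its KL term cannot be dropped. For SoftTreeMax the failure does not depend on exact ties.

**Proposition 4.2 (Stability of the failure).** *In the same MDP, let $0<\eta\le10/(\beta^2H)$. For an open set of leaf rewards and all $\theta_0$ near $0$, gradient ascent with either variant of SoftTreeMax and step size $\eta$ drives the probability of the unique optimal action at one state to zero.*

The MDP above grows with $d$. The next one is fixed.

**Theorem 4.3 (Variance decay without learning).** *For every $\lambda\in(0,1)$ there is an MDP with 23 states, two actions and uniform $\nu$ in which the uniform $\pi_b$ has $|\lambda_2(P^{\pi_b})|=\lambda$. For every $\gamma$, $d$ and $\beta$, every coordinatewise optimizer and every $n$, C-SoftTreeMax with this $\pi_b$ satisfies*
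$$V^\star(\nu)-V^{\pi_{\theta_n}}(\nu)\ge\gamma\lambda H/138 .$$

Regret is thus linear, with a slope bounded below uniformly in $d$, while the variance tends to zero at any chosen geometric rate. In this MDP a greedy two-step lookahead is optimal without any training.

### 4.2 Convergence of SoftPlanMax

Fix an accuracy $0<\varepsilon\le H$ and set
$$b=\frac{\varepsilon}{4G},\quad \beta=\frac{2(k+1)}{b}\log\frac{4R}{b},\quad \Delta=4\Gamma R,\quad m=\Big\lceil\frac{\log(16H/\varepsilon)}{d\log(1/\gamma)}\Big\rceil .\tag{4}$$

**Coverage.** Let $P_\star$ be the $d$-step transition matrix of $\pi^\star$, and let $\rho_\star^\top=\sum_{j<m}\Gamma^j\nu^\top P_\star^j$. Let $C\ge1$ satisfy
$$\rho_\star\le C\rho_\theta\qquad\text{for all }\theta\in\Theta.\tag{5}$$
Since $\rho_\theta\ge\nu$, the usual mismatch coefficient $\|\rho_\star/\nu\|_\infty$ is a valid choice whenever it is finite.

**Misfit.** One number measures the error of both the features and the model:
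$$\zeta=\sup_{\theta\in\Theta}\ \min_{w\in\Theta}\ \max_s\ \operatorname*{osc}_\sigma\big[r_\sigma(s)+\Gamma P_\sigma W_\theta(s)-\ell_w(y_s(\sigma))\big].$$
Suppose that every $W_\theta$ is within $\delta_f$ of some $f_w$, $w\in\Theta$, in sup norm. Suppose also that the model errs by at most $\delta_m$ in each reward and, in $\ell_1$, in each transition. Then (Appendix A.4)
$$\zeta\le2\gamma^d\delta_f+4dH\delta_m.\tag{6}$$

Call the features *complete* if for every $f$ with $\|f\|_\infty\le H$ some $w\in\Theta$ has $Pf=Pf_w$ at all state-action pairs. Tabular features are complete. Every MDP whose transition matrix has rank $k$ admits complete features with $R=kH$ (Appendix A.4). With complete features and an exact model, $\zeta=0$.

**Lemma 4.4 (Gradient of SoftPlanMax).** *Let $Y=r_\sigma(s)+\Gamma P_\sigma W_\theta(s)-\ell_\theta(y)$, where $\sigma$ is the plan assigned to $y\in K_s$. Then*
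$$\nabla J(\theta)=\beta\sum_s\rho_\theta(s)\operatorname{Cov}_{\pi_\theta(\cdot|s)}(z,Y).$$
*For $\theta\in\Theta$, the estimate (2) is unbiased and $\|\hat g\|\le G\beta\Delta$.*

**Lemma 4.5 (Gradient domination).** *For every $\theta\in\Theta$,*
$$V^\star(\nu)-J(\theta)\le8C\beta\Delta\max_{w\in\Theta}\langle\nabla J(\theta),w-\theta\rangle+\tfrac58\varepsilon+G\zeta+CG\Delta\beta^2\zeta^2 .$$

*Proof outline.* Take $\zeta=0$, choose $w$ to fit $W_\theta$, and let $X=\ell_w-\ell_\theta$. The derivative of $J$ towards $w$ is a weighted sum of the variances of $X$. The improvement available at a state is governed by an exponential moment of $X$. For a softmax over finitely many actions, the variance can be of order $e^{-\beta}$ while the improvement is of order one. Log-concavity rules this out, because a standard deviation below $1/(2\beta)$ bounds the exponential moment by a constant. ∎

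The constant in Lemma 4.5 is polynomial in $\beta$ and does not involve the probability of any action. This gives the main result.

**Theorem 4.6 (Global convergence of SoftPlanMax).** *Run (3) from any $\theta_0\in\Theta$ with*
$$\eta=\frac{R^2}{G^2\beta^2\Delta^3},\quad T=\Big\lceil\frac{2^{10}C^2G^2\beta^4\Delta^5}{\varepsilon}\log\frac{16H}{\varepsilon}\Big\rceil,\quad B=\Big\lceil\frac{2^{13}C^2G^2\beta^4\Delta^4R^2}{\varepsilon^2}\Big\rceil .$$
*Then the last iterate satisfies*
$$V^\star(\nu)-\mathbb E\,V^{\pi_{\theta_T}}(\nu)\le\varepsilon+2G\zeta+CG\Delta\beta^2\zeta^2 .$$
*The same holds with exact gradients.*

**Dependence on depth.** Up to rounding,
$$T=\tilde O\big(C^2G^6k^4\,\gamma^{5d}(R/\varepsilon)^5\big),\qquad B=\tilde O\big(C^2G^6k^4\,\gamma^{4d}(R/\varepsilon)^6\big).$$
Neither bound involves the size of the tree. For $d\le H$, depth reduces the horizon factor $G$ from $H$ to about $H/d$. Beyond that, it reduces both bounds exponentially. By (6), the feature error is damped by $\gamma^d$, and the model error enters $\zeta$ without the factor $\gamma^{-d}$ that appears in the bias bound of Dalal et al. (2025, Theorem 4.8).

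### 4.3 Exploration through Depth

In this subsection the model is exact and the features are complete. Let $D=k+2+2\beta R$.

**Lemma 4.7 (SoftPlanMax covers every plan).** *For all $\theta\in\Theta$, all plans $\sigma$ and all states $s,x$,*
$$P_\sigma(x|s)\le D\,P_\theta(x|s).$$

The factor $D$ is paid once per $d$ steps, and it does not grow with $d$. Uniformly random actions can lose a factor $|\mathcal A|^d$ over the same steps.

Let $p_j(x)$ be the largest probability, over all policies started from $\nu$, that $s_{jd}=x$. With the convention $0/0=0$, define
$$C_l=\max_x\frac{\rho_\star(x)}{\max_{j\le l}\Gamma^jp_j(x)} .$$

**Theorem 4.8 (Convergence without coverage).** *For every $l\ge0$ with $C_l<\infty$, condition (5) holds with $C=\max\{1,C_lD^l\}$. Consequently, the number of episodes that (3) needs to reach expected suboptimality $\varepsilon$ is:*

*(a) at most $(2kGR/\varepsilon)^{O(1+(H/d)\log(16H/\varepsilon))}$, for every $\nu$;*

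*(b) polynomial in $k$, $G$, $R/\varepsilon$ and $1/p$, if $p_1(x)\ge p$ for every state $x$.*

Part (b) allows a single start state and $d\ll H$. It asks only that each state be reachable at time $d$ by some policy, which may depend on that state.

Call a training method *reward-driven* if it starts at $\theta=0$, collects episodes with its current policy, and leaves $\theta$ unchanged until a nonzero reward appears in an episode or in a tree expanded along it. Plain REINFORCE is reward-driven, and so is (3) started at $0$.

**Theorem 4.9 (Lower bounds).** *Let $H\ge2$ be an integer and $d\le H$. Consider a reward-driven method with tabular scores that reaches expected suboptimality $H/16$ after a fixed number of episodes.*

*(a) Suppose that at $\theta=0$ its depth-$d$ tree policy gives equal probability to actions whose subtrees agree up to labels. Then for every $A\ge2$, it needs at least $\frac12A^{\lfloor H/d\rfloor}$ episodes on some MDP with at most $AH+1$ states.*

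*(b) With either variant of SoftTreeMax, it needs at least $2^{H-d}$ episodes on some MDP with $2H+1$ states.*

**The optimal exponent.** For tabular scores, $d\le H$ and $\varepsilon=H/16$, Theorem 4.8(a) gives $(HS)^{O(H/d)}$ episodes. For $S>H^2$, take $A=\lfloor(S-1)/H\rfloor\ge S^{1/3}$ in Theorem 4.9(a). The worst-case cost is therefore $S^{\Theta(H/d)}$, and no method covered by that theorem has a better order of exponent. On the MDP in part (b), with $d=\lceil H/10\rceil$, SoftPlanMax needs polynomially many episodes and SoftTreeMax needs exponentially many.

## 5 Related Work

**Softmax convergence.** The tabular theory is due to Agarwal et al. (2021), Mei et al. (2020) and Li et al. (2023). Mei et al. (2023) and Lin et al. (2025) show that convergence of log-linear PG in bandits depends on the geometry of the features and can fail. In Theorem 4.1 the scores are tabular, and the tree itself creates the harmful sharing of parameters. Chen et al. (2026) prove global linear convergence of entropy-regularized softmax PG beyond tabular MDPs. Labbi et al. (2026) obtain rates by replacing softmax and coupling the regularizer to the replacement. Our KL penalty is coupled to (1) in the same spirit.

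**Lookahead.** Efroni et al. (2018), Protopapas and Barakat (2024) and Koren et al. (2025) use lookahead in the update rule. DeWeese and Qu (2026) use multi-step gradients to escape local optima of restricted policy classes. Here the lookahead is part of the parameterization and the update is an ordinary projected gradient step. To our knowledge, Theorem 4.6 is the first polynomial global guarantee for learning the leaf scores of a planner in this way.

**Techniques.** The exponential family (1) underlies the annealing method of Kalai and Vempala (2006) and the entropic barrier of Bubeck and Eldan (2015). The volume argument in Appendix A.4 is standard in that literature. Passing from a performance difference identity to gradient domination, and then to a rate, follows Kakade and Langford (2002), Bhandari and Russo (2024) and Xiao (2022). The coefficient $C_l$ is related to coverability (Xie et al., 2023). The MDPs in Theorem 4.9 are versions of the classical combination lock.

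## 6 Discussion and Future Work

A leaf score takes part in many comparisons, and the gradient of the return need not rank the leaves consistently. Small variance does not repair this. With a KL penalty and a log-concave prior over executed plans, PG converges globally, and depth reduces both its sample complexity and its need for coverage.

It remains open whether the same guarantees are possible when the agent replans at every step, and whether it suffices for the features to represent $V^\star$ alone.

## Limitations

The positive results concern a new policy with linear leaf scores, and we have not tested it experimentally. The polynomial exponents are not optimized. We count episodes and do not count planning time. Linear optimization over $K_s$ is backward induction on the tree, so log-concave sampling methods can be used to approximate (1), but we do not analyze their numerical error. Theorem 4.9 does not cover methods with exploration bonuses.

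## Appendix A: Proofs

### A.1 Proof of Theorem 4.1 – Failure at every depth

Take six leaves $x_0,x_0',x_1,x_2,x_3,x_3'$. The subscript is the leaf's *grade*, and a leaf of grade $j$ pays $j/3$. Place one fork above each of the five pairs
$$\{x_0,x_1\},\quad\{x_0',x_1\},\quad\{x_1,x_2\},\quad\{x_2,x_3\},\quad\{x_2,x_3'\}.$$
The ten corridors have $d-1$ interior states each, giving $10d+1$ states in all. Only leaves pay, and the two actions coincide away from the forks.

Let $\nu$ put mass $1/10$ on each fork and spread the rest uniformly over the other states. From a leaf the process restarts from $\nu$. Every state leads to a leaf, and a leaf leads to every state including itself. Hence every induced chain is irreducible and aperiodic.

The law of the restart times $0=t_0<t_1<\cdots$ does not depend on the policy. Put $\Lambda=\mathbb E\sum_i\gamma^{t_i}$, so that $0<V^\star(\nu)\le\Lambda\le H$. For a fork $e$, let $e^+$ be its better leaf and $e^-$ its worse one. Then
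$$V^{\pi_\theta}(\nu)=V^\star(\nu)-\frac{\Lambda\gamma^d}{10}\sum_e\big(r(e^+)-r(e^-)\big)\Big(1-g\big(\theta(e^+)-\theta(e^-)\big)\Big).\tag{7}$$

Let $\chi$ equal $(-1,-1,+1,-1,+1,+1)$ on the leaves, in the order listed, and $0$ elsewhere. At $\theta=a\chi$, the argument of $g$ is $-2a$ at the middle fork and $2a$ at the other four. Since $g'$ is even, the derivative of (7) in the score of a leaf is $\Lambda\gamma^dg'(2a)/30$ times the number of forks the leaf wins minus the number it loses. That difference is exactly $\chi$. Thus
$$\nabla V^{\pi_\theta}(\nu)\big|_{\theta=a\chi}=\frac{\Lambda\gamma^d}{30}\,g'(2a)\,\chi .\tag{8}$$

The entries of $\chi$ lie in $\{0,\pm1\}$ and $U_n$ is odd, so induction gives $\theta_n=a_n\chi$ for all $n$. On this line the five error probabilities sum to $4(1-g(2a))+g(2a)\ge1$. Equation (7) now gives (a).

For (b), $g$ is logistic. Taking $\theta=cr$ with $c\to\infty$ sends every error probability to zero. The derivative of (7) in the direction $r$ is positive at every $\theta$, so the gradient never vanishes. By (8), $a_n$ increases under gradient ascent. If it were bounded, $g'(2a_n)$ would be bounded below, and the infinite sum of step sizes would give a contradiction. So $a_n\to\infty$, and the optimal action at the middle fork has probability $g(-2a_n)\to0$. ∎

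### A.2 Proof of Proposition 4.2 – Stability of the failure

Take leaf rewards in $[0,1]$ within $0.005$ of $(0,0,0.4,0.6,1,1)$. The four outer reward gaps lie in $[0.39,0.41]$, and the middle gap lies in $[0.19,0.21]$.

Let $p_1,p_2$ be the values of $\beta(\theta(e^+)-\theta(e^-))$ at the two lower forks, and $q_1,q_2$ those at the two upper forks. Let $u=\beta(\theta(x_1)-\theta(x_2))$. Let $h$ be the derivative of the standard logistic function. It is even, decreasing on $[0,\infty)$, at most $1/4$, and satisfies $|(\log h)'|\le1$. For each of the five variables $v$, let $F_v$ be $h(v)$ times the reward gap at its fork.

By (7), with $\eta'=\eta\beta^2\Lambda\gamma^d/10\le1$, one step adds
$$\eta'(2F_{p_1}+F_{p_2}-F_u)\ \text{ to }p_1,\qquad \eta'(F_{q_1}+F_{q_2}-F_u-F_{p_1})\ \text{ to }u-p_1 .$$
The same formulas hold after exchanging the indices $1,2$ or the letters $p,q$.

We claim that the open set $\mathcal O=\{0<p_i<u,\ 0<q_i<u,\ i=1,2\}$ is invariant. In $\mathcal O$ we have $F_{p_2}\ge F_u$, so $p_1$ grows by at least $0.78\eta'h(p_1)$. If $u-p_1>1/4$, this difference falls by at most $0.62/4$ and stays positive. If $u-p_1\le1/4$, then $h(p_1)\le e^{1/4}h(u)$, and the difference grows by at least
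$$\eta'\big(0.78-0.21-0.41e^{1/4}\big)h(u)>0 .$$
The other constraints follow by symmetry.

The same formulas show that one step from $0$ lands in $\mathcal O$. By continuity, so does one step from any nearby point. In $\mathcal O$ the lower bound on the growth of $p_1$ forces $p_1\to\infty$, and hence $u\to\infty$. ∎

### A.3 Proof of Theorem 4.3 – Variance decay without learning

Keep the five forks, remove the corridors, and replace each leaf by a *room* of three states. A room of grade $j$ contains $j$ *skill* states, where one action pays $1$ and the other pays $0$. At all other states, including the forks, both actions pay $1/2$.

At every step the process restarts from the uniform $\nu$ with probability $1-\lambda$. Otherwise a fork moves to a uniform state of the chosen room, and a room state moves to a uniform state of its own room. Thus $P^{\pi_b}=\lambda P_0+(1-\lambda)\mathbf 1\nu^\top$, where $P_0$ has eigenvalue $1$ six times and all other eigenvalues $0$. It follows that $|\lambda_2(P^{\pi_b})|=\lambda$.

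Under $\pi_b$ every state has mean reward $1/2$. So the expected logits at a fork $e$ differ by $\lambda^d(\bar\theta(e^+)-\bar\theta(e^-))$, where $\bar\theta$ is the average score in a room. At a skill state they differ by $\gamma^{-d}$. The paying action therefore has a probability $q\in(1/2,1)$ that does not depend on $\theta$.

Let $I$ be the expected discounted number of visits to skill states, and $I^\star$ its maximum over policies. Then
$$V^{\pi_\theta}(\nu)=\tfrac H2+(q-\tfrac12)I,\qquad V^\star(\nu)=\tfrac H2+\tfrac12I^\star .$$
Each fork has $(1-\gamma\lambda)H/23$ discounted visits. Choosing a room of grade $j$ yields $\frac j3\cdot\frac{\gamma\lambda}{1-\gamma\lambda}$ discounted skill visits before the next restart. Hence
$$I=I^\star-\frac{\gamma\lambda H}{69}\sum_e\Pr(\text{the worse room is chosen at }e).$$

Extend $\chi$ to be constant on rooms. As in (8), the gradient at $a\chi$ is a multiple of $\chi$, so the iterates stay on this line, where the sum is at least $1$. The suboptimality is at least $(I^\star-I)/2\ge\gamma\lambda H/138$. ∎

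### A.4 Basic estimates for SoftPlanMax

Let $\theta\in\Theta$. We have $\|z\|\le\Gamma$ and $|\ell_\theta|\le(1-\Gamma)H+\Gamma R\le R$.

Shrink $K_s$ by the ratio $t=b/(4R)$ towards a maximizer of $\ell_\theta$. The image has $u_s$-measure at least $t^{k+1}$, and $\ell_\theta\ge\max\ell_\theta-b/2$ on it. By the choice of $\beta$,
$$\max_{K_s}\ell_\theta-\beta^{-1}\log Z_\theta(s)\le\frac b2+\frac{k+1}{\beta}\log\frac1t=b.\tag{9}$$
Since $\kappa_\theta=\mathbb E_{\pi_\theta}\ell_\theta-\beta^{-1}\log Z_\theta$, this gives $0\le\kappa_\theta\le b$. Therefore $-\varepsilon/4\le W_\theta\le H$, and $\|W_\theta\|_\infty\le H$. The same expression for $\kappa_\theta$ turns the Bellman equation for $W_\theta$ into
$$W_\theta(s)=\beta^{-1}\log Z_\theta(s)+\mathbb E_{\pi_\theta(\cdot|s)}Y.\tag{10}$$

*Proof of (6).* Under a fixed plan, the true and model laws of a $d$-step path differ by at most $d\delta_m$ in $\ell_1$. The path functional $\sum_{t<d}\gamma^tr_t+\Gamma W_\theta(s_d)$ is bounded by $H$, and replacing $r$ by $\hat r$ changes it by at most $d\delta_m$. So $r_\sigma+\Gamma P_\sigma W_\theta$ is within $2dH\delta_m$ of $\hat r_\sigma+\Gamma\hat P_\sigma W_\theta$, which is within $\Gamma\delta_f$ of $\ell_w$. The oscillation is at most twice the sum.

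*Low rank.* If $P$ has rank $k$, give $\mathbb R^S/\ker P$ the quotient sup norm. By Auerbach's lemma it has a basis of unit vectors whose coordinate functionals have norm one. Choose representatives $f_1,\dots,f_k$ of sup norm one, and set $\phi=(f_1,\dots,f_k)/\sqrt k$. Any $f$ with $\|f\|_\infty\le H$ then agrees modulo $\ker P$ with some $f_w$ satisfying $\|w\|\le kH$.

### A.5 Proof of Lemma 4.4 – Gradient of SoftPlanMax

Fix a unit vector $h$, and let primes denote derivatives along $h$. Put $\xi=\langle h,z-\mathbb Ez\rangle$, with expectations under $\pi_\theta(\cdot|s)$. For a bounded $F$ that does not depend on $\theta$,
$$(\mathbb EF)'=\beta\operatorname{Cov}(\xi,F),\qquad(\mathbb EF)''=\beta^2\,\mathbb E[\xi^2(F-\mathbb EF)].$$
The first two derivatives of $\beta^{-1}\log Z_\theta$ are $\langle h,\mathbb Ez\rangle$ and $\beta\operatorname{Var}\xi$. Also $Y'=\Gamma P_\sigma W'-\langle h,z\rangle$ and $Y''=\Gamma P_\sigma W''$. Differentiating (10) gives
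$$W'=\beta\operatorname{Cov}(\xi,Y)+\Gamma P_\theta W',\tag{11}$$
$$W''=-\beta\operatorname{Var}\xi+\beta^2\,\mathbb E[\xi^2(Y-\mathbb EY)]+2\beta\operatorname{Cov}(\xi,\Gamma P_\sigma W')+\Gamma P_\theta W''.\tag{12}$$
Solving (11) and multiplying by $\nu^\top$ proves the gradient formula.

In (2), the state $x_N$ has law $\rho_\theta/G$. Given the past up to $x_{N+1}$, the variable $G(\tilde r_{N''}-\kappa_\theta(x_{N''}))$ has mean $W_\theta(x_{N+1})$ and magnitude at most $H$. So, given $x_N$ and $y_N$, the last factor in (2) has mean $Y$ and magnitude at most $H+R\le2R$. Hence $\hat g$ is unbiased and $\|\hat g\|\le G\beta\cdot2\Gamma\cdot2R=G\beta\Delta$. ∎

### A.6 Proof of Lemma 4.5 – Gradient domination

We use two published facts.

- An affine image of a log-concave distribution is log-concave (Prékopa, 1973).
- If a real random variable $U$ is log-concave with $\mathbb EU^2=1$, then $\Pr(|U|>t)\le e^{1-t}$ for $t>1$ (Lovász and Vempala, 2007, Lemma 5.17). Consequently $\mathbb Ee^{|U|/2}\le2\sqrt e<e^2$.

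Fix $\theta$, and let $w$ attain the minimum in the definition of $\zeta$. At a state $s$, put
$$X=\langle w-\theta,z\rangle,\qquad E(\sigma)=r_\sigma(s)+\Gamma P_\sigma W_\theta(s)-\ell_w(y_s(\sigma)),\qquad v_s=\operatorname{Var}_{\pi_\theta(\cdot|s)}X .$$
Then $Y=X+E$, $\operatorname{osc}X\le\Delta$, and $\operatorname{osc}E\le\zeta$ over all plans.

*Step 1: the gradient controls the variances.* We have
$$\operatorname{Cov}(X,Y)\ge v_s-\tfrac12\zeta\sqrt{v_s}\ge\tfrac12v_s-\tfrac18\zeta^2 .$$
By Lemma 4.4,
$$\sum_s\rho_\theta(s)v_s\le\frac2\beta\langle\nabla J(\theta),w-\theta\rangle+\frac{G\zeta^2}4.\tag{13}$$

*Step 2: the variance controls the advantage.* Let $\sigma^\star$ be the plan that follows $\pi^\star$, and let $a=r_{\sigma^\star}+\Gamma P_\star W_\theta-W_\theta$. By (10),
$$a(s)=\ell_w(y_s(\sigma^\star))-\beta^{-1}\log Z_\theta(s)-\mathbb EX+\big(E(\sigma^\star)-\mathbb EE\big).$$
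Apply (9) to $w$ and use $Z_w=Z_\theta\,\mathbb Ee^{\beta X}$. This gives
$$a(s)\le\zeta+b+\beta^{-1}\log\mathbb Ee^{\beta(X-\mathbb EX)}.\tag{14}$$

The last term is always at most $\Delta$. The variable $X$ is affine in $y$, so it is log-concave or constant. If $4\beta^2v_s\le1$, the second fact bounds the last term by $2/\beta\le b$. Otherwise $\Delta\le4\Delta\beta^2v_s$. In both cases,
$$a(s)\le\zeta+2b+4\Delta\beta^2v_s.\tag{15}$$

*Step 3: summation.* We have
$$V^\star-W_\theta=a+\Gamma P_\star(V^\star-W_\theta).\tag{16}$$
Iterate this $m$ times, and use (15), (5) and $\|V^\star-W_\theta\|_\infty\le2H$:
$$V^\star(\nu)-J(\theta)\le G(\zeta+2b)+4C\Delta\beta^2\sum_s\rho_\theta(s)v_s+2H\Gamma^m .$$
By (4), $2Gb=\varepsilon/2$ and $2H\Gamma^m\le\varepsilon/8$. Substituting (13) proves the lemma. ∎

### A.7 Proof of Theorem 4.6 – Global convergence

By (14) and (16), every $\theta\in\Theta$ satisfies $V^\star(\nu)-J(\theta)\le G(\zeta+b+\Delta)$. This proves the theorem when $\Delta\le\max\{b,\zeta\}$. Assume from now on that $\Delta>\max\{b,\zeta\}$. Then $\beta\Delta\ge1$ and $\operatorname{osc}Y\le\Delta+\zeta\le2\Delta$.

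*Smoothness.* We use $\operatorname{osc}\xi\le2\Gamma$ and $|\operatorname{Cov}(F_1,F_2)|\le\frac14\operatorname{osc}F_1\operatorname{osc}F_2$. Equation (11) gives $\|W'\|_\infty\le G\beta\Gamma\Delta$. Equation (12) then gives
$$\|W''\|_\infty\le G\big(\beta\Gamma^2+2\beta^2\Gamma^2\Delta+2G\beta^2\Gamma^3\Delta\big)\le5G^2\beta^2\Gamma^2\Delta .$$
So $J$ is $L$-smooth on $\Theta$ with $L=8G^2\beta^2\Gamma^2\Delta=1/(2\eta)$.

*One step.* Let $e_n=\bar g_n-\nabla J(\theta_n)$ and $\delta=\theta_{n+1}-\theta_n$. Smoothness and Young's inequality give
$$J(\theta_{n+1})-J(\theta_n)\ge\langle\bar g_n,\delta\rangle-L\|\delta\|^2-\frac{\|e_n\|^2}{2L}.$$
The projection in (3) maximizes $\langle\bar g_n,\delta\rangle-L\|\delta\|^2$ over feasible $\delta$. Let $w_n$ attain the maximum in Lemma 4.5 at $\theta_n$. Comparing with $\delta=t(w_n-\theta_n)$, for $t\in[0,1]$, we get
$$J(\theta_{n+1})-J(\theta_n)\ge t\langle\bar g_n,w_n-\theta_n\rangle-4LR^2t^2-\frac{\|e_n\|^2}{2L}.\tag{17}$$

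*Recursion.* Set
$$M=8C\beta\Delta,\qquad t=\frac{\varepsilon}{32LR^2M}=\frac{\varepsilon}{128CG^2\beta^3\Delta^4}.$$
Here $M\ge1$, and $t\le1$ because $\varepsilon=4Gb<4G\Delta$. By Lemma 4.4 and the choice of $B$,
$$\mathbb E\|e_n\|^2\le\frac{G^2\beta^2\Delta^2}{B}\le\frac{\varepsilon^2}{128R^2M^2}.$$
Define
$$F_n=V^\star(\nu)-\mathbb EJ(\theta_n)-\tfrac58\varepsilon-G\zeta-CG\Delta\beta^2\zeta^2 .$$
The point $w_n$ depends only on $\theta_n$, and $\bar g_n$ is unbiased. So (17) and Lemma 4.5 give
$$F_{n+1}\le\Big(1-\frac tM\Big)F_n+\frac tM\Big(\frac\varepsilon8+\frac\varepsilon8\Big).$$
Since $F_0\le2H$ and $T\ge(M/t)\log(16H/\varepsilon)$, we obtain $F_T\le3\varepsilon/8$. The theorem follows from $V^{\pi_\theta}(\nu)\ge J(\theta)$. With exact gradients, $e_n=0$ and the same argument applies. ∎

### A.8 Proof of Lemma 4.7 and Theorem 4.8 – Exploration

Fix $s$ and $x$. Apply completeness to the indicator of $x$. This gives a linear function $\psi$ with $\psi(y_s(\sigma))=P_\sigma(x|s)$ for every plan. In particular $\psi\ge0$ on $K_s$, and $\mathbb E_{\pi_\theta}\psi=P_\theta(x|s)$.

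Let $n\le k+1$ be the dimension of $K_s$, and let $y^\ast\in K_s$. The case $n=0$ is immediate. Otherwise the map $y\mapsto y+t(y^\ast-y)$ sends $K_s$ into itself with Jacobian $(1-t)^n$. So for $0\le t<1$,
$$\int\psi e^{\beta\ell_\theta}\,du_s\ \ge\ (1-t)^n\int\big(\psi e^{\beta\ell_\theta}\big)\big(y+t(y^\ast-y)\big)\,u_s(dy).$$
Equality holds at $t=0$, so the derivative of the right side there is nonpositive:
$$\mathbb E_{\pi_\theta}\Big[-n\psi(y)+\psi(y^\ast)-\psi(y)+\beta\psi(y)\big(\ell_\theta(y^\ast)-\ell_\theta(y)\big)\Big]\le0 .$$
Since $\operatorname{osc}\ell_\theta\le2R$, this yields $\psi(y^\ast)\le(n+1+2\beta R)\,\mathbb E_{\pi_\theta}\psi$. This proves Lemma 4.7.

Under any policy, given the history up to time $id$, the next $d$ steps follow some plan. Applying Lemma 4.7 $j$ times gives $p_j(x)\le D^j(\nu^\top P_\theta^j)(x)$. Hence
$$\rho_\theta(x)\ge D^{-l}\max_{j\le l}\Gamma^jp_j(x),$$
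which proves (5) with the stated $C$. We now apply Theorem 4.6, in which $\zeta=0$.

For (a), each of the $m$ terms of $\rho_\star(x)$ is at most $\Gamma^jp_j(x)$, so $C_{m-1}\le m$ and we may take $C=mD^{m-1}$. Both $D$ and $TB/C^4$ are bounded by a fixed power of $2kGR/\varepsilon$. Finally, $m\le1+(H/d)\log(16H/\varepsilon)$.

For (b), we have $C_1\le G/(\Gamma p)$. The bounds $T$ and $B$ contain $C^2\Gamma^5$ and $C^2\Gamma^4$ respectively, so the factor $1/\Gamma$ is absorbed. ∎

### A.9 Proof of Theorem 4.9 – Lower bounds

Build a lock with $n$ decision states, starting at the first. Each has $A$ actions, which start disjoint reward-free corridors of $l$ steps. One corridor ends at the next decision state or, at the last stage, at an absorbing goal that pays $1$ per step. The others end at distinct absorbing states that pay nothing.

There are $1+nAl$ states. If $nl\le H$, then $V^\star(\nu)\ge\gamma^HH\ge H/4$. Let $p$ be the probability that, at $\theta=0$, the agent ever comes within $d-1$ steps of the goal. Until it does, neither the trajectory nor any tree expanded along it contains a reward.

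For (a), take $l=d$ and $n=\lfloor H/d\rfloor$. At every decision state the $A$ subtrees agree up to labels. Hence $p=A^{-n}$.

For (b), take $l=1$, $A=2$ and $n=H$. At the first $H-d+1$ decision states all SoftTreeMax logits are zero. Hence $p=2^{-(H-d+1)}$.

In both cases $p\le1/2$, so the initial policy has value at most $V^\star(\nu)/2$ and suboptimality at least $H/8$. After $N$ episodes, a reward-driven method is still at $\theta=0$ with probability at least $1-Np$. Expected suboptimality $H/16$ therefore requires $N\ge1/(2p)$, which gives both bounds. ∎
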